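\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\Prf{\vspace{1ex}\noindent{\bf Proof: }}
\def\endpf{\hfill$\blacksquare$\bigskip}
\def\fX{{\bf X}}
\def\fA{{\bf A}}
\def\ba{{\bf a}}
\def\cP{{\cal P}}
\def\cK{{\cal K}}
\def\cC{{\cal C}}
\def\cZ{{\cal Z}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\val{\mathop{\rm val}\nolimits}

\title{Which Observation Structures Guarantee an Equilibrium in\\
Cost-Coupled Stochastic Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ players controls a finite Markov chain of her own. The players are
coupled through time-average costs and constraints, and a directed graph
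specifies whose states and actions each of them observes. We determine the graphs
on which every such game has an equilibrium, when the constraints satisfy the
strong Slater condition and no ergodicity is assumed. Constrained Nash equilibria,
exact or approximate, always exist if and only if nobody observes anybody else.
Approximate constrained correlated equilibria, with a device that does not see the
play, always exist if and only if observation is an equivalence relation. Without
constraints, approximate Nash equilibria can fail to exist on every graph that is
neither empty nor complete. Exact ones can fail on the complete graph too, contrary
to a published theorem on product-games. Under a Doeblin condition, approximate
constrained correlated equilibria exist on every graph.
\end{abstract}

\section{Introduction}

In many dynamic games each decision maker runs a system of her own, such as a
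battery or a queue, and the others matter to her only through her costs. What she
knows about the other systems is then a separate modelling choice. A mobile terminal,
for instance, hears some terminals but not others, and need not be heard by those
that it hears. We ask how the existence of an equilibrium depends on this choice.

The games that we study have the following features.
\begin{enumerate}
\item Every player has a finite controlled Markov chain, which no other player can
affect. Its ergodic structure is arbitrary.
\item Every player minimizes an expected time-average cost, subject to bounds on
other such costs. All of them may depend on all states and actions.
\item Every player observes the states and actions of a fixed set of players, which
includes herself. These sets form the {\it observation graph}.
\end{enumerate}

Altman, Avrachenkov, Bonneau, Debbah, El-Azouzi and Menasche \cite{source} treated
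the empty graph, on which each player sees only her own chain. They obtained a
constrained Nash equilibrium from an ergodicity assumption and the strong Slater
condition. We show that their information structure is the {\it only} one on which
existence survives the removal of ergodicity (Theorem \ref{nash}).

There are two kinds of obstruction. If observation is not symmetric, or not
transitive, there is a zero-sum game in which each side gains by outwaiting the
other, and no correlation of the policies can help. If observation is an equivalence
relation, the players split into groups that are transparent inside and opaque
outside. Approximate Nash equilibria may still fail to exist, but approximate
correlated equilibria always do (Theorem \ref{corr}). The difficulty in proving this
is that the groups share a clock. A periodic pattern in one group can be exploited
by another, whose answer may have a longer period, and so on. We show that one
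period, which depends only on the number of states, is enough for all groups and all
costs.

{\bf Related work.}
The zero-sum game on the empty graph was studied in \cite{zs}. Mathematical programs
and learning algorithms for stationary equilibria on that graph are given in
\cite{SH,Etesami}, again under ergodicity. Constrained games in which all players
control and observe one ergodic chain are treated in \cite{AS}.

On the complete graph and without constraints, our games are the {\it product-games}
of Flesch, Schoenmakers and Vrieze \cite{FSV1,FSV2}. Those papers state that every
product-game has an exact average-cost equilibrium, and that zero-sum product-games
have stationary optimal strategies. Proposition \ref{ex3} below is a counterexample to
both statements: it embeds the Big Match \cite{BF} in a product-game whose
communicating classes are aperiodic. It uses a pursuit on a circle, an idea that
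Garrec \cite{Garrec} applied to product games with compact state spaces.

For unconstrained, fully observed stochastic games, approximate Nash equilibria exist
when $N=2$ \cite{Vieille}, and approximate correlated equilibria exist for all $N$ by a
theorem of Solan and Vieille \cite{SV}. Theorem \ref{corr} extends the latter, for the
average cost, to constraints and to groups that do not see each other. From \cite{SV} we
take the form of the device and the idea of running the strategies of Mertens and
Neyman \cite{MN} for all players at once. The common period comes from a bound on
periodic points of nonexpansive maps \cite{LS}. The argument of waiting until the
opponent has exhausted her moves is familiar from games with incomplete information
\cite{AM,Sorin}.

\section{The model and main results}

Player $i\in\{1,\dots,N\}$ is described by the following data.
\begin{itemize}
\item A finite state space $\fX_i$ and finite nonempty action sets $\fA_i(x)$. We write
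$\cK_i$ for her set of state-action pairs, $\fX=\prod_i\fX_i$ and $\cK=\prod_i\cK_i$.
\item Transition probabilities $\cP^i_{xay}$ and an initial distribution $\beta_i$. The
initial states are independent, and so are the transitions given the current states and
actions.
\item Immediate costs $c_i^j:\cK\to\R$ for $j=0,\dots,B_i$, and bounds $V_i^j$ for
$j=1,\dots,B_i$. The game is {\it unconstrained} if all $B_i$ are zero.
\item A set $O(i)\ni i$ of players whom she {\it observes}.
\end{itemize}
The observation graph is $G=(O(i))_i$. It is {\it empty} if $O(i)=\{i\}$ for all $i$,
and {\it complete} if everybody observes everybody. A {\it game on $G$} is any choice of
the remaining data.

\medskip
{\bf Histories, information and policies.}
At time $t$, player $i$ knows the states $X_l^1,\dots,X_l^t$ and the actions
$A_l^1,\dots,A_l^{t-1}$ of every $l\in O(i)$. As in \cite{source}, costs are not
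observed. A policy $u_i$ maps this information to a distribution on $\fA_i(X_i^t)$, and
the players randomize independently. By Kuhn's theorem, a private lottery over policies
is equivalent to a policy. We write $[u_{-i}|v_i]$ for the multi-policy $u$ with $u_i$
replaced by $v_i$.

A {\it device} is a random sequence of signal vectors $(m_1^t,\dots,m_N^t)_{t\ge1}$,
drawn independently of the initial states and of the randomness in transitions and
policies. In the game extended by the device, player $i$ also learns $m_i^t$ before she
acts at time $t$. A device receives no input, so it cannot report on anybody's chain.

\medskip
{\bf Costs and constraints.}
Let
\[
C^{i,j}(u)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E^u\,c_i^j(X^t,A^t).
\]
We call $u$ {\it $i$-feasible} if $C^{i,j}(u)\le V_i^j$ for $j=1,\dots,B_i$.

\begin{definition}
Let $\epsilon\ge0$.
(i) A multi-policy $u$ is a constrained $\epsilon$-Nash equilibrium if, for every $i$, it
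is $i$-feasible and
\[
C^{i,0}(u)\le C^{i,0}([u_{-i}|v_i])+\epsilon
\]
whenever $[u_{-i}|v_i]$ is $i$-feasible.
\\
(ii) A constrained correlated $\epsilon$-equilibrium is a device together with a
constrained $\epsilon$-Nash equilibrium of the extended game.
\end{definition}
We omit $\epsilon$ when it is zero, and ``constrained'' when there are no constraints.
The constraints must hold exactly even when $\epsilon>0$.

\medskip
{\bf Assumptions.}
We keep the labels of \cite{source}, whose ergodicity assumption $\Pi_1$ we do not make.
The first condition below is used only in Theorem \ref{doeb}.
\begin{itemize}
\item \underline{($\Pi_1'$) Doeblin condition:} There are $\rho>0$ and states $x_i^*$
such that $\cP^i_{xax_i^*}\ge\rho$ for all $i$ and all $(x,a)\in\cK_i$.
\item \underline{($\Pi_2$) Strong Slater condition:} There are $\eta>0$ and policies
$\bar v_i$ such that $C^{i,j}([u_{-i}|\bar v_i])\le V_i^j-\eta$ for all $i$, all $j\ge1$
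and all $u_{-i}$.
\end{itemize}
Unconstrained games satisfy $\Pi_2$. Also, $\Pi_2$ passes to every extension by a device.
Indeed, given all the signals the other players follow ordinary policies, and Fatou's
lemma applies.

\begin{thm}
\label{nash}
For an observation graph $G$ the following are equivalent.
\\
(i) $G$ is empty.
\\
(ii) Every game on $G$ that satisfies $\Pi_2$ has a constrained Nash equilibrium.
\\
(iii) Every game on $G$ that satisfies $\Pi_2$ has a constrained $\epsilon$-Nash
equilibrium for every $\epsilon>0$.
\\
(iv) Every unconstrained game on $G$ has a Nash equilibrium.
\\
Moreover, if $G$ is neither empty nor complete, then some unconstrained game on $G$ has no
$\epsilon$-Nash equilibrium for small $\epsilon>0$.
\end{thm}

\begin{thm}
\label{corr}
For an observation graph $G$ the following are equivalent.
\\
(i) The relation ``$i$ observes $l$'' is an equivalence relation.
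\\
(ii) Every game on $G$ that satisfies $\Pi_2$ has a constrained correlated
$\epsilon$-equilibrium for every $\epsilon>0$.
\\
(iii) Every unconstrained game on $G$ has a correlated $\epsilon$-equilibrium for every
$\epsilon>0$.
\\
In (ii), independent devices, one for each equivalence class, suffice. Unless $G$ is
empty, (ii) and (iii) are false for $\epsilon=0$.
\end{thm}

\begin{thm}
\label{doeb}
On any observation graph, a game that satisfies $\Pi_1'$ and $\Pi_2$ has a constrained
correlated $\epsilon$-equilibrium for every $\epsilon>0$. It suffices that the device draw,
at each time and for each player, an independent uniform number, and show it to those who
observe that player.
\end{thm}

\begin{remark}
{\rm
(i) The equilibria are not claimed to be stationary.
\\
(ii) We do not decide whether unconstrained games on the complete graph have
$\epsilon$-Nash equilibria when $N\ge3$. This is a case of the general existence problem for
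fully observed stochastic games; a positive answer for Borel functions of the play is
announced in \cite{Borel}.
\\
(iii) Our counterexamples are not ergodic. We do not classify the graphs under $\Pi_1$.
}
\end{remark}

\section{Proof of main results}

We first prove the existence statements and then give five counterexamples. In Sections
\ref{s1}--\ref{s4} we rescale so that $0\le c_i^j\le1$, and we take $\epsilon\le1$. We put
$\Lambda=3/\eta$ and write $[y]_\Lambda$ for the point of $[0,\Lambda]$ nearest to $y$.

\subsection{Groups, clocks and prices}
\label{s1}

Let $G$ be an equivalence relation, and call its classes {\it groups}. Fix
\[
n=|\fX|,\qquad d=(3^n)!,\qquad D=d\cdot n!\,.
\]
Consider a group $g$, with joint states $s\in S=\prod_{i\in g}\fX_i$ and joint actions
$\ba$. Its {\it clocked state} at time $t$ is $\sigma=(s,t\bmod D)$, and its
{\it reduced state} is $(s,t\bmod d)$. Both are controlled Markov chains. For a function $f$
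of the state, $\cP f(\sigma,\ba)$ is its expectation at the next state.

Let $\cZ_g$ be the compact convex set of distributions $z$ of $(s,r,\ba)$ under which
$r\in\Z_D$ is uniform, and let $z^r$ be the conditional law of $(s,\ba)$ given $r$. We call
$z$ {\it invariant} if the next clocked state has the same law as the current one. In that
case $z$ is a steady state of the stationary rule that plays $\ba$ at $\sigma$ with
probability proportional to $z(\sigma,\ba)$. We say that the group {\it settles at} $z$ if
\[
\frac1T\sum_{t=1}^T\big\|{\rm Law}(X_g^t,A_g^t)-z^{\,t\bmod D}\big\|_1\longrightarrow0 .
\]

An {\it end component} is a nonempty set $F$ of pairs (reduced state, joint action) with two
properties. Every possible successor of a pair in $F$ is the state of a pair in $F$, and the
resulting graph on these states is strongly connected.

\begin{lemma}
\label{clock}
Let $F$ be an end component, and let $\sigma$ be a clocked state whose reduction is a state of
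$F$. Let $K$ be the set of clocked states reachable from $\sigma$ by actions of $F$. Under any
stationary rule that gives positive probability to exactly the actions of $F$, the set $K$ is
closed and irreducible, with period $D$. Hence a group that follows this rule in $K$ settles at
its steady state.
\end{lemma}

\Prf
Closedness is clear. Any walk from $\sigma$ extends to a closed walk in the graph of $F$, and
$D$ repetitions of that walk lead back to $\sigma$. So $K$ is irreducible. The graph of $F$ has at
most $nd$ vertices, so it has a cycle of length $kd$ with $k\le n$. Its period therefore divides
$D$, and all large multiples of $D$ are possible return times to $\sigma$. Thus $K$ has period $D$,
and its cyclic classes are the values of the clock. The last claim is the convergence theorem for
periodic chains.
\endpf

For $z=(z_g)_g$ and prices $\lambda=(\lambda_i^j)_{i,\,j\ge1}$ in $[0,\Lambda]$, define
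\[
\cC^{i,j}(z)=\frac1D\sum_{r\in\Z_D}\Big\langle\bigotimes_g z_g^r,\;c_i^j\Big\rangle .
\]
For $i\in g$, let $\ell_i^{z,\lambda}(s,r,\ba)$ be the expectation of
$c_i^0+\sum_{j\ge1}\lambda_i^j(c_i^j-V_i^j)$ when group $g$ is at $(s,\ba)$ and the other groups are
independent with laws $z_{g'}^r$. This is continuous in $(z,\lambda)$.

Let $\ell=(\ell_i)_{i\in g}$ be costs that depend on $(\sigma,\ba)$. An {\it $\epsilon$-plan for $\ell$
with outcome} $z_g$ consists of a device and policies for the group $g$ alone, such that the group
settles at $z_g$ and every unilateral deviation of any $i\in g$ gives
\begin{equation}
\label{plan}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE\,\ell_i(\sigma^t,\ba^t)\ge\langle z_g,\ell_i\rangle-\epsilon .
\end{equation}

\begin{lemma}
\label{verify}
Assume $\Pi_2$. Suppose that
\begin{equation}
\label{price}
\lambda_i^j=\big[\lambda_i^j+\cC^{i,j}(z)-V_i^j\big]_\Lambda\qquad\mbox{for all $i$ and all $j\ge1$,}
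\end{equation}
and that each group $g$ has an $\epsilon$-plan for $\ell^{z,\lambda}$ with outcome $z_g$. Then these
plans, run independently, form a constrained $\epsilon$-Nash equilibrium $u$ of the extended game.
\end{lemma}

\Prf
The groups are independent and settle, so $C^{i,j}(u)=\cC^{i,j}(z)$. Let $u'=[u_{-i}|v_i]$. Under $u'$
the other groups keep their laws and remain independent of the group of $i$. The expected time averages
of $\ell_i^{z,\lambda}$ and of $c_i^0+\sum_j\lambda_i^j(c_i^j-V_i^j)$ therefore differ by $o(1)$. By
(\ref{price}), $\lambda_i^j>0$ implies $\cC^{i,j}(z)\ge V_i^j$. So (\ref{plan}) gives
\begin{equation}
\label{lagr}
C^{i,0}(u')+\sum_{j\ge1}\lambda_i^j\big(C^{i,j}(u')-V_i^j\big)
\ \ge\ \cC^{i,0}(z)+\sum_{j\ge1}\lambda_i^j\big(\cC^{i,j}(z)-V_i^j\big)-\epsilon
\ \ge\ C^{i,0}(u)-\epsilon .
\end{equation}
With $v_i=\bar v_i$ this yields $1-\eta\sum_j\lambda_i^j\ge-1$. Hence every price is below $\Lambda$, and
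(\ref{price}) shows that $u$ is $i$-feasible. If $u'$ is $i$-feasible, the left side of (\ref{lagr}) is at
most $C^{i,0}(u')$.
\endpf

\subsection{The empty graph}

\begin{proposition}
\label{empty}
If $G$ is empty and $\Pi_2$ holds, there is a constrained Nash equilibrium.
\end{proposition}

\Prf
Each group is a single player. Let $f$ be a deterministic stationary policy for her clocked chain, and
let $z(f)\in\cZ_{\{i\}}$ be its limiting expected state-action frequency. Under $f$ she need not settle,
since a recurrent class may have a period larger than $D$. We construct another policy that settles at
$z(f)$.

Follow $f$ until a recurrent class is entered, and let $z_0$ be the steady state of that class. The
reductions of the pairs in the support of $z_0$ form an end component $F$. Let $K$ be given by Lemma
\ref{clock}, and let $z_1$ be the steady state on $K$ of uniform play over the actions of $F$. The lemma
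applies to the rule $\pi_k$ of the invariant measure $(1-\frac1k)z_0+\frac1kz_1$. Choose $t_k\ge1$ such
that, from any state in $K$, the law after $t_k$ or more steps of $\pi_k$ is within $1/k$ of its periodic
limit. Use $\pi_1,\pi_2,\dots$ in turn, $\pi_k$ for $k(t_k+t_{k+1})$ steps. The first $t_k$ steps of these
blocks form a set of times of density zero, so the continuation settles at $z_0$. Averaging over the class
entered gives $z(f)$.

Let $Q_i$ be the convex hull of the finitely many points $z(f)$. By a private lottery, player $i$ can settle
at any point of $Q_i$. In a finite Markov decision process, no policy has a lower limit of expected average
costs below the cost of the best deterministic stationary policy \cite[Ch.~9]{Puterman}. So every minimizer of
$\langle\cdot,\ell_i\rangle$ on $Q_i$ is the outcome of a $0$-plan for $\ell_i$ that uses no device.

Map $(z,\lambda)$ to the set of $(z',\lambda')$ in which $z_i'$ minimizes
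$\langle\cdot,\ell_i^{z,\lambda}\rangle$ on $Q_i$ and $\lambda'$ is the right side of (\ref{price}). Kakutani's
theorem gives a fixed point, and Lemma \ref{verify} applies with $\epsilon=0$.
\endpf

\subsection{Groups of any size}

\begin{proposition}
\label{group}
For every group $g$, all costs $(\ell_i)_{i\in g}$ and every $\epsilon>0$ there is an $\epsilon$-plan.
\end{proposition}

\Prf
Rescale so that $0\le\ell_i\le1$, and fix $\delta\in(0,1)$. We construct a $6\delta$-plan.

\medskip\noindent
{\it Step 1: the punishment levels have period $d$.}
Consider the zero-sum stochastic game on the clocked states in which $i$ minimizes $\ell_i$ against the rest of
the group, acting as one player. Let $\val_i$ denote the value of a matrix game between these two sides. The
normalized discounted value $w_{i,\alpha}$ satisfies
\begin{equation}
\label{shapley}
w_{i,\alpha}(\sigma)=\val_i\big[\alpha\,\ell_i(\sigma,\cdot)+(1-\alpha)\,\cP w_{i,\alpha}(\sigma,\cdot)\big].
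\end{equation}
We use three known results.
\begin{itemize}
\item Near $\alpha=0$, $w_{i,\alpha}$ is a convergent series in a fractional power of $\alpha$ \cite{BK}. Hence it
has a limit $w_i$, and $\partial w_{i,\alpha}/\partial\alpha=O(\alpha^{\kappa-1})$ for some $\kappa\in(0,1)$,
which we take common to all $i$.
\item From any $\sigma$, the rest of the group has a joint strategy that keeps the expected average cost of $i$ at
least $w_i(\sigma)-\delta$ on all long enough horizons, uniformly in her policy \cite{MN}.
\item A periodic point of a map $\R^m\to\R^m$ that is nonexpansive in the supremum norm has period at most $3^m$
\cite{LS}.
\end{itemize}
The map ${\cal T}_if(s)=\val_i[\cP f(s,\cdot)]$ on $\R^S$ is nonexpansive and does not involve the clock. Letting
$\alpha\to0$ in (\ref{shapley}) gives $w_i(\cdot,r)={\cal T}_iw_i(\cdot,r+1)$ for $r\in\Z_D$. Thus $w_i(\cdot,r)$ is a
periodic point of ${\cal T}_i$, and its period divides $d$. So {\it $w_i$ depends only on the reduced state}, although
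$\ell_i$ depends on the full clock.

Call a nonnegative vector $\pi$, indexed by the joint actions at $\sigma$, {\it $\delta$-safe at} $\sigma$ if
\begin{equation}
\label{safe}
\sum_{\ba_{-i}}\pi(a_i,\ba_{-i})\big[\cP w_i(\sigma,a_i,\ba_{-i})-\cP w_i(\sigma,b_i,\ba_{-i})-\delta\big]\le0
\qquad\mbox{for all }i\in g,\ a_i,\ b_i .
\end{equation}
These vectors form a closed convex cone, which also depends only on the reduced state.

\medskip\noindent
{\it Step 2: a process of safe actions.}
Fix $p$ with $1<p<1/(1-\kappa)$, and a large number $M$. Each $i\in g$ has a counter, given by $k_i^1=M$ and
\[
k_i^{t+1}=\max(M,\,k_i^t+\Delta_i^t),\qquad
\Delta_i^t=w_i(\sigma^{t+1})-\ell_i(\sigma^t,\ba^t)+\delta .
\]
Put $\alpha_i^t=(k_i^t)^{-p}$. At time $t$, draw $\ba^t$ from a Nash equilibrium $\pi^t$ of the one-shot game in which the
cost of $i$ is the bracket in (\ref{shapley}) with $\sigma=\sigma^t$ and $\alpha=\alpha_i^t$. For large $M$ this cost is
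within $\delta/2$ of $\cP w_i$, so $\pi^t$ is $\delta$-safe at $\sigma^t$.

We repeat the estimate of \cite{MN}. Fix $i$ and drop it from the notation. Let $E_t$ be the expectation given the play up
to $\sigma^t$, and put
\[
Y^t=w_{\alpha^t}(\sigma^t)+\phi(k^t),\qquad\phi(k)=k^{1-p}/(p-1).
\]
Below, $o(1)$ tends to zero as $M\to\infty$, uniformly in the history. An equilibrium cost is at most the value
(\ref{shapley}), so
\[
E_t\,w_{\alpha^t}(\sigma^{t+1})-w_{\alpha^t}(\sigma^t)\le\alpha^t\big(E_t\Delta^t-\delta+o(1)\big).
\]
We have $|k^{t+1}-k^t|\le2$, $\ k^{t+1}-k^t\ge\Delta^t$ and $p\kappa+1>p$. Hence
\[
\|w_{\alpha^{t+1}}-w_{\alpha^t}\|_\infty=O\big((k^t)^{-p\kappa-1}\big)=\alpha^to(1),\qquad
\phi(k^{t+1})-\phi(k^t)\le\alpha^t\big(-\Delta^t+o(1)\big).
\]
For large $M$ we obtain $E_tY^{t+1}\le Y^t-\delta\alpha^t/2$, and also $|Y^t-w(\sigma^t)|\le\delta/2$. By optional stopping,
\begin{equation}
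\label{stop}
E_t\,w_i(\sigma^\tau)\le w_i(\sigma^t)+\delta\qquad\mbox{for every a.s.\ finite stopping time }\tau\ge t .
\end{equation}
Moreover, almost surely $Y^t$ converges and $\sum_t\alpha^t<\infty$, so that $k^t\to\infty$. Then $w(\sigma^t)$ converges
too. Eventually $k^{t+1}-k^t=\Delta^t$, so the partial sums of $\Delta^t$ are bounded below. Since $w_i$ takes finitely
many values, almost every path has numbers $\bar w_i$ such that
\begin{equation}
\label{path}
w_i(\sigma^t)=\bar w_i\ \mbox{ for all large }t,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell_i(\sigma^t,\ba^t)\le\bar w_i+\delta .
\end{equation}

\medskip\noindent
{\it Step 3: the process reaches a set where it can be made $D$-periodic.}
A {\it harbour} is a set $K$ of clocked states, with a stationary rule for drawing joint actions on $K$, such that
\begin{itemize}
\item the rule is $2\delta$-safe at every state of $K$;
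\item under the rule, $K$ is closed and irreducible, with period $D$;
\item the steady-state cost of each $i\in g$ is at most $w_i(\sigma)+2\delta$ for all $\sigma\in K$.
\end{itemize}
We claim that the process of Step 2 almost surely visits a harbour. Fix a path outside a null set. The pairs (reduced
state, joint action) that occur infinitely often on it form an end component $F$. Apply Lemma \ref{clock} to a state of the
path after which only pairs of $F$ occur. The path stays in the resulting set $K$ from then on. By Step 1 and (\ref{path}),
$w_i=\bar w_i$ on all of $K$. We shall make $K$ a harbour.

For a reduced state $y$ of $F$, let $m_T(y,\cdot)$ be the sum of the $\pi^t$ over the times $t\le T$ at which the reduced
state is $y$. This vector is $\delta$-safe. By the conditional Borel--Cantelli lemma, $m_T(y,\ba)$ tends to infinity if
$(y,\ba)\in F$ and stays bounded otherwise. Replace the entries outside $F$ by zero. In each inequality (\ref{safe}), either
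no term remains, or the remaining mass tends to infinity while the deleted mass is bounded. So for large $T$ the truncated
vectors are $2\delta$-safe. After normalization they define a $2\delta$-safe rule on $K$ that uses exactly the actions of $F$.
Let $z_1$ be its steady state.

Let $z_0$ be a limit point of the empirical frequencies of $(\sigma^t,\ba^t)$. By the strong law for martingale differences,
$z_0$ is invariant, and $z_0(\sigma,\cdot)$ is a limit of the vectors $\frac1T\sum_{t\le T}1\{\sigma^t=\sigma\}\pi^t$. It is
therefore $\delta$-safe at $\sigma$. The support of $z_0$ lies in that of $z_1$, and
$\langle z_0,\ell_i\rangle\le\bar w_i+\delta$ by (\ref{path}). By Lemma \ref{clock}, the rule of the invariant measure
$(1-\delta)z_0+\delta z_1$ makes $K$ a harbour.

\medskip\noindent
{\it Step 4: the plan.}
For each state that lies in a harbour, fix one such harbour. The {\it obedient play} follows Step 2 until it first meets such
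a state, and follows the rule of that harbour afterwards. It settles at a mixture $z_g$ of the steady states of the harbours.
Let $W_i$ be the steady-state cost of $i$ in the harbour reached. Her average cost tends to $W_i$ almost surely, and
$EW_i=\langle z_g,\ell_i\rangle$. By (\ref{stop}) and the definition of a harbour, at all times of the obedient play
\begin{equation}
\label{ir}
E_tW_i\le w_i(\sigma^t)+3\delta .
\end{equation}

A {\it record} lists the states, actions and recommended joint actions of the group so far. To each record we attach a law on
joint actions. If nobody has disobeyed, it is the law of the obedient play. Otherwise, let $i$ be the first player to have
disobeyed, with ties broken by index. The law is then given by the joint strategy against $i$ from Step 1, started at the state
that followed her deviation, together with a fixed action for $i$.

At time $t$ the device draws a joint action for every conceivable record of that length, independently and with the attached
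law. It tells each player her own components, and at time $t+1$ it discloses all these draws to the group. Each player takes the
action recommended for the true record. The device itself needs no knowledge of the play.

Let $i$ deviate, and let $\theta\le\infty$ be the first time at which she disobeys. Couple the play with the obedient play up to
that time, and let $W_i$ refer to the latter. On $\{\theta=t\}$, condition on all that she knows at time $t$, including her
recommendation $a_i$ and her action $b_i$. The actions of the others have the attached law conditioned on $a_i$. By (\ref{ir})
at time $t+1$ and by $2\delta$-safety,
\[
E[W_i\,|\,\cdot\,]\le E[\cP w_i(\sigma^t,a_i,\ba_{-i})\,|\,\cdot\,]+3\delta
\le E[\cP w_i(\sigma^t,b_i,\ba_{-i})\,|\,\cdot\,]+5\delta .
\]
The punishment keeps her conditional expected average cost asymptotically at least
$E[\cP w_i(\sigma^t,b_i,\ba_{-i})\,|\,\cdot\,]-\delta$, hence at least $E[W_i\,|\,\cdot\,]-6\delta$. On $\{\theta=\infty\}$ her
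average cost tends to $W_i$. Summing over the values of $\theta$ and using Fatou's lemma, we obtain (\ref{plan}) with
$\epsilon=6\delta$.
\endpf

\begin{proposition}
\label{equiv}
If $G$ is an equivalence relation and $\Pi_2$ holds, then for every $\epsilon>0$ there is a constrained correlated
$\epsilon$-equilibrium in which the groups have independent devices.
\end{proposition}

\Prf
Let $\Omega$ be the compact convex set of all $\omega=(z,\lambda)$. Choose $\omega_1,\dots,\omega_m\in\Omega$ and a continuous
partition of unity $\psi_1,\dots,\psi_m$ such that $\psi_k(\omega)>0$ implies
$\|\ell_i^\omega-\ell_i^{\omega_k}\|_\infty\le\epsilon/3$ for all $i$. For each $k$ and $g$, Proposition \ref{group} gives an
$(\epsilon/3)$-plan for $\ell^{\omega_k}$, with some outcome $z_{g,k}$. It is an $\epsilon$-plan for $\ell^\omega$ whenever
$\psi_k(\omega)>0$.

By Brouwer's theorem there is $\omega=(z,\lambda)$ that satisfies (\ref{price}) and $z_g=\sum_k\psi_k(\omega)z_{g,k}$ for all $g$.
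Independently of the other groups, the device of $g$ draws $k$ with probability $\psi_k(\omega)$, announces it within $g$, and runs
the $k$th plan. This is an $\epsilon$-plan for $\ell^\omega$ with outcome $z_g$. Now apply Lemma \ref{verify}.
\endpf

\subsection{Arbitrary graphs under the Doeblin condition}
\label{s4}

{\bf Proof of Theorem \ref{doeb}:}
We use the splitting technique of \cite{Nummelin}. Let $\xi_i^t$ be the uniform number in $[0,1]$ drawn for player $i$. Say that she
{\it restarts} at time $t\ge2$ if
\[
X_i^t=x_i^*\quad\mbox{and}\quad \xi_i^t\le\rho\big/\cP^i_{X_i^{t-1}A_i^{t-1}x_i^*}.
\]
Whatever the policies, this has probability $\rho$, independently of the past and of the restarts of the other players. Those who
observe $i$ know when she restarts.

Fix a length $H$, and put $\gamma=N/(\rho H)$ and $B=\max_iB_i$. Consider the following finite game with $H$ stages. Each player enters
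at an independent geometric time with parameter $\rho$, in state $x_i^*$. Before that she has no state and no action. Entries, states and
actions are observed according to $G$, also by players who have not yet entered. The cost $\bar C^{i,j}$ is $1/H$ times the expected sum
of $c_i^j$ over the stages at which all players are present. Kakutani's theorem gives mixed strategies and prices such that each $i$
minimizes $\bar C^{i,0}+\sum_j\lambda_i^j\bar C^{i,j}$ against the others, and
\begin{equation}
\label{price2}
\lambda_i^j=\big[\lambda_i^j+\bar C^{i,j}-V_i^j+\gamma\big]_\Lambda .
\end{equation}
From now on $\bar C^{i,j}$ is evaluated at these strategies.

Cut the times $t\ge2$ into blocks of length $H$. Under $u$, each player treats first restarts in a block as entries. She follows a fixed
stationary policy of her own state until she enters, and then plays her strategy in the finite game, drawn afresh for the block. In
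expectation, at most a fraction $\gamma$ of a block passes before all have entered. So $C^{i,j}(u)\le\bar C^{i,j}+\gamma$.

Let $u'=[u_{-i}|v_i]$, and condition on the whole history before a block. Within the block, $i$ has more information than in the finite
game: she sees the numbers $\xi_l^t$ and the play of $l$ before entry, for $l\in O(i)$. These data reach the other players' behaviour after
entry only through the entry times. She observes those times, and can neither influence nor foresee them. She could therefore simulate the
extra data by private randomization, and so $v_i$ induces a mixed strategy in the finite game. The omitted stages have nonnegative costs.
Using (\ref{price2}), we get
\[
C^{i,0}(u')+\sum_{j\ge1}\lambda_i^j\big(C^{i,j}(u')-V_i^j\big)
\ \ge\ \bar C^{i,0}+\sum_{j\ge1}\lambda_i^j\big(\bar C^{i,j}-V_i^j\big)
\ \ge\ C^{i,0}(u)-\gamma(1+B\Lambda).
\]
Choose $H$ so that $\gamma(1+B\Lambda)\le\epsilon$. As in Lemma \ref{verify}, $\Pi_2$ forces all prices below $\Lambda$. Then
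$\bar C^{i,j}\le V_i^j-\gamma$ by (\ref{price2}), so $u$ is $i$-feasible. The last display shows that no $i$-feasible deviation gains more
than $\epsilon$.
\endpf

\subsection{Counterexamples}

Players who are not mentioned have one state, one action and zero cost. A {\it switch} is a chain on $\{0,1\}$ that starts at $0$. Its owner
may wait at $0$ or move to $1$, which is absorbing. Except in Proposition \ref{ex3}, all states are eventually constant and the costs depend
only on the states. Each average cost is then the expected cost at the final state. The deviations in Propositions \ref{ex1}--\ref{ex3}
ignore the device, and probabilities are averaged over its signals.

\begin{proposition}
\label{ex1}
Suppose that $1$ observes $2$ and $2$ does not observe $1$. Then some unconstrained game has no correlated $\epsilon$-equilibrium for
$\epsilon<1/4$.
\end{proposition}

\Prf
Both players have switches, $c_1^0=1\{x_1=x_2\}$ and $c_2^0=1-c_1^0$. Let $u$ be a correlated $\epsilon$-equilibrium. Player 1 can wait until
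time $T$ and then switch if and only if $x_2=0$. She pays only if player 2 switches at time $T$ or later, and the probability of this tends to
zero. So $C^{1,0}(u)\le\epsilon$.

Let $p$ be the probability that 1 ever switches when 2 never does. By never switching, player 2 pays $p$. By switching at time $T$ she pays at
most $1-p+o(1)$ as $T\to\infty$. So $C^{2,0}(u)\le\frac12+\epsilon$. The two costs add up to $1$, whence $\epsilon\ge1/4$.
\endpf

\begin{proposition}
\label{ex2}
Suppose that $1$ observes $2$, $2$ observes $3$, and $1$ does not observe $3$. Then some unconstrained game has no correlated
$\epsilon$-equilibrium for $\epsilon<1/8$.
\end{proposition}

\Prf
Players 1 and 2 have switches. Player 3 has no choices, and her state is a fair bit that never changes. Let $c_2^0=-c_1^0=h$, where
\[
h=\max(x_1,x_2)\ \mbox{ if }x_3=0,\qquad h=(1-x_1)(2-x_2)\ \mbox{ if }x_3=1 .
\]
Let $\bar h$ be the expected final value of $h$ in a correlated $\epsilon$-equilibrium.

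Let $p$ be the probability that 1 ever switches when 2 never does. It does not depend on $x_3$. Player 2 can wait forever if $x_3=0$, and switch
at time $T$ if $x_3=1$. This costs her at most $\frac12p+\frac12(1-p)+o(1)$. So $\bar h\le\frac12+\epsilon$.

Let $q$ be the probability that 2 ever switches when $x_3=1$ and 1 never does. By never switching, player 1 makes the expected final $h$ at least
$(2-q)/2$. By waiting until $T$ and then switching if and only if $x_2=0$, she makes it $(1+q)/2-o(1)$. The mean of these two numbers tends to
$3/4$. So $\bar h\ge\frac34-\epsilon$, whence $\epsilon\ge1/8$.
\endpf

\begin{proposition}
\label{ex3}
Suppose that $1$ and $2$ observe each other. Then some unconstrained zero-sum game between them has no Nash equilibrium, and no correlated
equilibrium.
\end{proposition}

\Prf
All transitions are deterministic. Player 1 has states $\{W\}\cup\Z_4$ and starts at $W$, where she may stay or move to $0\in\Z_4$. Player 2 has
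states $\{L,R\}\cup\Z_4$ and starts at $L$. From $L$ or $R$ she may move to either of $L$ and $R$. From $R$ she may also move to $3\in\Z_4$. On the
ring $\Z_4$, each player may stay or advance by one. Let $c_2^0=-c_1^0=h$, where
\[
h=0\ \mbox{ at }(W,L),\qquad h=0\ \mbox{ if both are on the ring and }x_2-x_1\in\{2,3\},\qquad h=1\ \mbox{ otherwise.}
\]

On the ring, player 1 can keep $x_2-x_1$ in $\{0,1\}$ once it is there: she advances when it is $1$ and stays when it is $0$. Likewise player 2 can
keep it in $\{2,3\}$: she advances when it is $2$ and stays when it is $3$.

From $(0,R)$, player 2 enters the ring at once. The difference is then $2$ or $3$, and she holds $h=0$ forever. From $(0,L)$ she needs at least two
moves to enter. Meanwhile player 1 advances to $2$ and waits there, so the difference at entry is $1$, and player 1 holds $h=1$ forever. While player 1
is at $W$, the players thus face the Big Match
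\[
\begin{array}{c|cc}
 & \mbox{to }L & \mbox{to }R\\ \hline
\mbox{leave} & 1^* & 0^*\\
\mbox{stay} & 0 & 1
\end{array}
\]
where a star marks an entry that the player who likes it can make permanent. Player 2 also has the move from $R$ to the ring, but for player 1 this is
no worse than the move to $R$: if she stayed at $W$, she obtains $1$ forever by remaining there. In the Big Match, for every $\delta>0$, the row player
can keep the lower limit of her expected average payoff at least $\frac12-\delta$ \cite{BF,MN}. So in an equilibrium $u$ we have
$C^{1,0}(u)\le-\frac12$, and therefore $C^{2,0}(u)\ge\frac12$.

The usual Big Match argument shows that player 2 can do better. If player 1 never leaves $W$ against constant $L$, then constant $L$ costs $0$. Otherwise,
let $t$ be the first time at which she leaves against constant $L$ with some probability $p>0$. Player 2 chooses $L$ before time $t$ and $R$ at time $t$.
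Afterwards she chooses $L$ or $R$ by a fair coin while player 1 is at $W$, and from $(0,R)$ she plays as above. Her cost is at most $(1-p)/2<\frac12$.
\endpf

The last two examples are versions of the volunteer's dilemma \cite{Diekmann}. Players 1 and 2 have switches, observe each other, and observe nothing else
that is random. For $\{i,l\}=\{1,2\}$, player $i$ pays $1$ if $x_i=1$, pays nothing if only $l$ has switched, and pays a penalty if nobody has. Given a
multi-policy, let $s_i$ be the probability that $i$ ever switches and $\nu$ the probability that nobody does. Let $q_i$ be the probability that $i$ never
switches when $l$ never does. Since the players randomize independently,
\begin{equation}
\label{vol}
\nu=q_1q_2,\qquad s_1+s_2\ge1-\nu .
\end{equation}
In a {\it late deviation} with parameter $\zeta\in[0,1]$, player $i$ follows her policy, except that she switches with probability $\zeta$ at time $T$ if
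nobody has switched before. As $T\to\infty$, this raises $s_i$ by $\zeta\nu+o(1)$ and lowers $\nu$ by $\zeta\nu$.

\begin{proposition}
\label{ex4}
Suppose that $1$ and $2$ observe each other. Then some game that satisfies $\Pi_2$ has no constrained $\epsilon$-Nash equilibrium for $\epsilon=1/100$.
\end{proposition}

\Prf
Let the penalty be $2$, so that $C^{i,0}=s_i+2\nu$. Take $c_i^1=x_i$ and $V_i^1=3/4$, so that the constraint is $s_i\le3/4$. Never switching verifies $\Pi_2$
and costs $2q_l$. In a constrained $\epsilon$-Nash equilibrium we therefore have
\begin{equation}
\label{never}
s_i+2\nu\le2q_l+\epsilon .
\end{equation}
Suppose that $\nu\le\epsilon$. By (\ref{vol}), some $q_l$ is at most $0.1$. Then $s_i\le0.21$ by (\ref{never}), and $s_l\ge0.78$ by (\ref{vol}). This violates the
constraint of $l$.

Suppose that $\nu>\epsilon$. If $s_i<\frac34-\epsilon$, a late deviation with $\epsilon<\zeta\nu<\frac34-s_i$ is feasible and gains more than $\epsilon$. So both
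$s_i$ are at least $\frac34-\epsilon$, and (\ref{never}) gives $q_1,q_2>\frac14+\nu$. Then $\nu=q_1q_2>(\frac14+\nu)^2\ge\nu$, a contradiction.
\endpf

\begin{proposition}
\label{ex5}
Suppose that $1$ and $2$ observe each other and that neither observes $3$. Then some unconstrained game has no $\epsilon$-Nash equilibrium for $\epsilon=1/400$.
\end{proposition}

\Prf
At time 1, player 3 must choose an absorbing state $k\in\{1,2\}$. Her cost is $1-x_k$. The penalty is $0$ for player $k$ and $4$ for the other one. Let $y_i$ be the
probability that $k=i$. As $k$ is independent of the play of 1 and 2,
\[
C^{i,0}=s_i+4(1-y_i)\nu\quad(i=1,2),\qquad C^{3,0}=1-y_1s_1-y_2s_2 .
\]
Consider an $\epsilon$-Nash equilibrium. Some $i\in\{1,2\}$ has $y_i\le\frac12$, and her late deviation with $\zeta=1$ gains at least $\nu-o(1)$. So $\nu\le\epsilon$. By
(\ref{vol}) and symmetry we may assume that $q_1\le0.05$.

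By never switching, player 2 pays at most $4q_1\le0.2$. Hence $s_2\le0.2+\epsilon$ and $s_1\ge0.8-2\epsilon$. By choosing $k=1$, player 3 gains
$y_2(s_1-s_2)\ge y_2/2$, so $y_2\le2\epsilon$. But then player 1, who pays at least $0.8-2\epsilon$, would pay at most $4y_2\le8\epsilon$ by never switching.
\endpf

\noindent
{\bf Proof of Theorem \ref{nash}:}
Proposition \ref{empty} shows that (i) implies (ii), and (ii) implies (iii) and (iv). Let $G$ be nonempty, say $1$ observes $2$. If $2$ does not observe $1$, Proposition
\ref{ex1} refutes (iii) and (iv). Otherwise Proposition \ref{ex4} refutes (iii) and Proposition \ref{ex3} refutes (iv).

Now let $G$ be neither empty nor complete. If it is not symmetric or not transitive, use Proposition \ref{ex1} or \ref{ex2}. Otherwise it is an equivalence relation with
at least two classes, one of which contains two players, and Proposition \ref{ex5} applies.
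\endpf

\noindent
{\bf Proof of Theorem \ref{corr}:}
Proposition \ref{equiv} shows that (i) implies (ii), with independent devices, and (ii) implies (iii). By Propositions \ref{ex1} and \ref{ex2}, (iii) forces symmetry and
transitivity. The statement on $\epsilon=0$ follows from Propositions \ref{ex1} and \ref{ex3}.
\endpf

\begin{remark}
{\rm
The proof of Proposition \ref{equiv} uses the independence of the chains only between groups. It remains valid if the members of each group jointly control an arbitrary
finite chain, and observe its state and each other's actions. With a single group, it gives constrained correlated $\epsilon$-equilibria for the average-cost games of
\cite{AS} under $\Pi_2$, without ergodicity.
}
\end{remark}

\end{document}
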